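# Learning from Priority-Queue Randomization with Waiting, Refusal and Abandonment

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomizing applicants into priority queues lets a public program run an experiment while keeping its waitlist. Existing precision guarantees for this design assume identical resources, applicants who never refuse or leave, and outcomes that do not depend on the wait. Without these assumptions, one applicant's assignment can change every other applicant's outcome. We show that such experiments are nevertheless almost as informative as experiments without interference. We allow arbitrary arrivals, supply, eligibility, refusals and departures, and any bounded dependence of outcomes on which resource is received and when. Inverse probability weighting then estimates the effect of priority in the realized waitlist with mean squared error $O(\log^3 n/n)$. The design needs only overlap and a little extra randomization inside the lowest queue. The worst-case iid variance determines the minimax risk up to this logarithmic factor. When nobody refuses or leaves, the factor is 2, which is sharp. The main tool is a reflection coupling for serial dictatorships.

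## 1 Introduction

Housing, child care and other services are rationed through waitlists with several priority levels. Lee, Sundberg, Welle and Wilder (2026) propose to evaluate such programs by randomizing each applicant's queue and leaving the service rule untouched. Their main statistical finding is that iid variance formulas survive the competition for resources. They prove it for identical resources released over a fixed number of periods in proportion to enrollment. Applicants stay until served, and outcomes depend only on whether service ever occurs. They leave treatment timing as an open direction.

Timing changes the nature of the problem. If only eventual receipt matters, promoting one applicant displaces at most one other. If the wait matters, the displaced applicant takes the next acceptable vacancy and displaces someone else, and the chain can run through the whole list. Refusals, departures and eligibility rules determine the route of this chain, and the analyst usually cannot observe them. It is not even clear that consistent estimation is possible.

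We make three contributions.

- **A guarantee for every serial dictatorship.** Theorem 1, our main result, shows that the ordinary weighting estimator attains the parametric rate up to logarithms. It needs no stationarity, large-market limit, smoothness, monotonicity of outcomes, or limit on the number of resource types.
- **The sharp constant for the queue of Lee et al.** With arbitrary arrivals, supply and waiting effects, the mean squared error is at most twice the usual variance, and the factor 2 cannot be improved (Theorem 2).
- **Consequences for design and analysis.** An iid variance objective is minimax up to logarithms (Theorem 3), and finite-sample confidence intervals are available (Theorem 4).

The target throughout is the effect of priority in the waitlist that actually ran. Its average over re-randomizations cannot be estimated uniformly consistently (Proposition 1).

**Relevant literature:** The design question comes from Wilder and Welle (2025) and Lee et al. (2026). De Chaisemartin and Behaghel (2020) study randomized waitlists with refusals and a binary treatment. Causal analyses of centralized assignment typically use a large-market limit with finitely many cutoffs (Abdulkadiroğlu et al., 2017; Chen, 2021; Munro, 2025). Here every vacancy may be a different treatment with capacity one. Li et al. (2023) and Jia et al. (2026) estimate system-level effects in stochastic models of queues.

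Our estimand is the assignment-conditional effect of Sävje, Aronow and Hudgens (2021). Their consistency results concern its expectation, and require a typical unit to be interference dependent with $o(n)$ others. A single first-in-first-out line violates that condition. To our knowledge, consistency was not previously known in the model below.

Several ingredients are classical. Deleting one object from a serial dictatorship changes the remaining set by at most one (Karp et al., 1990; see also Charikar et al., 2026, Lemma 5.9). We adapt reflection coupling (Lindvall and Rogers, 1986), a discrete Skorokhod covariance identity (see Privault, 2008), and the dyadic argument of Maxwell and Woodroofe (2000) and Peligrad and Utev (2005). Theorem 2 combines the order-invariance of parking processes (see Diaconis and Fulton, 1991) with a forward–backward decomposition in the spirit of Lyons and Zheng (1988).

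## 2 Basic setup and a general waitlist model

There is a finite set $\mathcal O$ of resources and there are $K$ queues, of which queue 1 has the highest priority. The $n$ *study applicants* are numbered in order of arrival. Their queues $Q_1,\dots,Q_n$ are drawn independently with known probabilities. We write

$$\theta_{ik}=\mathbb P(Q_i=k),\qquad a_{ik}=\mathbb P(Q_i<k),\qquad b_{ik}=\mathbb P(Q_i>k)$$

for the probabilities of being placed in, above and below queue $k$. There may also be any finite number of *background applicants* whose queues are fixed, such as emergency cases exempt from the experiment.

**Assumption 1 (Priority allocation).** For each queue in which they might be placed, an applicant has a fixed *list*, which is a strict ranking of a subset of $\mathcal O$. Applicants are processed in order of queue, and in order of arrival within a queue. Each receives the first remaining resource on their list, or $\varnothing$ if there is none.

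This is a serial dictatorship, and it includes waitlists that operate in real time. Suppose resources are released one after another. Each is offered to the eligible waiting applicants in priority order, and leaves the system if nobody accepts. Let an applicant's list contain, in order of release, the resources that appear between their arrival and their departure, for which they are eligible, and which they would accept. The applicant then receives the earliest listed resource that does not go to someone of higher priority. By induction along the priority order, this is the allocation in Assumption 1.

**Assumption 2 (Bounded outcomes).** If applicant $i$ is in queue $k$ and receives $o\in\mathcal O\cup\{\varnothing\}$, the outcome is $y_{ik}(o)\in[-1,1]$.

A resource carries its release date, so this permits any effect of waiting. Lists and outcomes may also depend on the applicant's own queue. For example, people who know they have high priority may be more selective.

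We treat everything except $Q=(Q_1,\dots,Q_n)$ as fixed. Arrivals, supply, lists and outcome functions can therefore be related in any way, provided they do not respond to other people's assignments. The analyst needs only $\theta$, $Q$ and the observed outcomes $Y_i$.

## 3 Which effects can be learned?

Let $Y_i^k$ be the outcome applicant $i$ would have in queue $k$, with everyone else left in their realized queue. It is a function of $Q_{-i}$, and $Y_i=Y_i^{Q_i}$. Fix weights $c_{ik}$ that vanish whenever $\theta_{ik}=0$. The estimand and its inverse probability weighted estimator are

$$\psi=\frac1n\sum_{i,k}c_{ik}Y_i^k,\qquad \widehat\psi=\frac1n\sum_i X_i,\qquad X_i=\frac{c_{iQ_i}Y_i}{\theta_{iQ_i}}. \tag{1}$$

Terms with $c_{ik}=0$ are omitted from all sums. When $c$ is the indicator of queue $k$, we write $\mu_k$ and $\widehat\mu_k$. Thus $\mu_k-\mu_l$ is the average effect on an applicant of being placed in queue $k$ rather than queue $l$.

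These contrasts also identify effects of waiting. Suppose lists are in time order and do not depend on the queue. Suppose the outcome is a function $y_i(w)$ of the wait $w\in\{0,\dots,\tau\}$, where $\tau$ stands for never being served. For $k<l$ the potential waits satisfy $W_i^k\le W_i^l$, because the set of remaining resources shrinks along the priority order. Telescoping gives

$$\frac{\sum_i(Y_i^l-Y_i^k)}{\sum_i(W_i^l-W_i^k)}=\frac{\sum_{i,w}\mathbf 1\{W_i^k<w\le W_i^l\}\,\{y_i(w)-y_i(w-1)\}}{\sum_{i,w}\mathbf 1\{W_i^k<w\le W_i^l\}}$$

whenever the denominator is positive. This is the average causal response of Angrist and Imbens (1995) to one more period of waiting. After rescaling, the numerator and denominator on the left both have the form (1).

One might prefer the nonrandom target $\mathbb E\psi$. It is out of reach even in the simplest waitlist.

**Proposition 1.** *Let $K=2$, $\theta_{ik}=1/2$ and $\psi=\mu_1-\mu_2$. Suppose $n$ applicants wait for $n$ successive slots and accept any of them. There is $\kappa>0$ such that, for all large $n$ and every estimator $\widetilde\psi$, some binary outcome functions give $\mathbb P(|\widetilde\psi-\mathbb E\psi|\ge\kappa)\ge1/3$.*

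Targeting $\psi$ does not by itself make estimation possible under general interference. With two equally likely arms, let each outcome be $\pm1$ according to the parity of the number of *other* units in arm 1. Then $\mu_1-\mu_2=0$, while $\widehat\mu_1-\widehat\mu_2=\pm2$. Outcomes in a waitlist can be similarly sensitive, since they may depend on whether the slot received is odd or even. A positive result must use the allocation rule.

## 4 How precisely can they be learned?

Our benchmark is the usual conservative variance and its estimate,

$$V=\sum_{i,k}\frac{c_{ik}^2\,\mathbb E(Y_i^k)^2}{\theta_{ik}}=\mathbb E\widehat V,\qquad \widehat V=\sum_iX_i^2.$$

Without interference, the mean squared error is at most $V/n^2$, with equality when every individual contrast is zero. Define

$$L_n=1+4\lceil\log_2n\rceil\sqrt{\log(n+1)},\qquad \Gamma_k=\sum_{i:\,a_{ik}>0}c_{ik}^2\left\{\frac{a_{ik}}{1-a_{ik}}+\frac{a_{ik}^2}{\min(\theta_{ik},b_{ik})}\right\}.$$

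Both quantities are known before the experiment begins.

**Theorem 1 (Near-iid precision under any lists and outcomes).** *Suppose Assumptions 1 and 2 hold, and that $b_{ik}>0$ whenever $c_{ik}\ne0$ and $a_{ik}>0$. Then*

$$n\left\{\mathbb E(\widehat\psi-\psi)^2\right\}^{1/2}\le\sqrt V+L_n\sum_k\sqrt{\Gamma_k}.$$

*In particular, if every $\theta_{ik}\ge\gamma>0$, then for each $k<K$,*

$$\mathbb E(\widehat\mu_k-\mu_k)^2\le\frac{C\log^3(n+1)}{\gamma n},$$

*where $C$ is an absolute constant.*

The proof rests on the following property of serial dictatorships. For a list $t$ and a set $R\subseteq\mathcal O$, let $\phi_t(R)$ be the first listed resource in $R$, or $\varnothing$ if there is none.

**Lemma 1 (One resource has a square-summable effect).** *Applicants $t=1,\dots,N$ choose in a fixed order. They are present independently with probabilities $h_t$, at most $n$ of which lie strictly between 0 and 1. Let $R_t$ and $R_t'$ be the sets remaining after turn $t$, starting from $R_0'\subseteq R_0$ with $|R_0\setminus R_0'|\le1$. Let $\delta_t$ be the total variation distance between the laws of $\phi_t(R_{t-1})$ and $\phi_t(R_{t-1}')$. Then*

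$$\sum_t\min(h_t,1-h_t)\,\delta_t^2\le\log(n+1).$$

For a given set of participants, one missing resource can change everybody's allocation. In distribution it has far less effect. An applicant is affected only when they want a resource that is missing. To everyone who follows, "the resource was there and this applicant took it" is indistinguishable from "the resource was missing and this applicant was absent." Each affected applicant thus gives the system a chance to forget the perturbation. In Theorem 1, being absent from queue $k$ means being drawn into a lower queue, which explains the condition on $b_{ik}$.

**The lowest queue:** Queue $K$ has nothing below it. We handle this by *splitting it with parameter* $\rho\in(0,1/2]$. A study applicant drawn into queue $K$ goes to its sub-queue $r=0,1,\dots$ with probability $(1-\rho)\rho^r$, and the sub-queues are served in order. Background applicants stay in sub-queue 0. The estimator is unchanged, and $Y_i^K$ is now averaged over $i$'s own sub-queue. Put

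$$A(\theta)=\sum_{i,k}\frac1{\theta_{ik}}.$$

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, every $\theta_{ik}>0$, and the lowest queue is split with parameter $\rho$. For an absolute constant $C$,*

$$\sum_{k=1}^K\mathbb E(\widehat\mu_k-\mu_k)^2\le C\,(K+\rho^{-1})\log^3(n+1)\,\frac{A(\theta)}{n^2}.$$

An ordinary lottery, as in random serial dictatorship, already has this form. Cut the uniform lottery numbers into $K$ bins, and halve the last bin repeatedly to get the sub-queues. An applicant's relative position within their interval is independent of the interval. After conditioning on these positions, they play the role of arrival order.

**Experiments that move few applicants:** The logarithms vanish from the leading term when the design stays close to current practice. Give each applicant a default queue. Promote them to a specified higher queue with probability $\gamma\le1/3$, and demote them with probability $\gamma$. The demotion can be to an auxiliary queue directly behind the default one. For the effect of promotion relative to the default, $\sum_k\Gamma_k\le\frac52\gamma n$. Meanwhile $V$ has order $n/\gamma$ if the average second moment of the promoted outcomes is bounded away from zero. In that case, for fixed $K$ and $\gamma\log^{3/2}n\to0$,

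$$\mathbb E(\widehat\psi-\psi)^2\le\{1+o(1)\}\,V/n^2.$$

**Waitlists without refusal or departure:** Call a waitlist *simple* if every list consists of all resources released after the applicant's arrival, in order of release. This is the allocation rule of Lee et al. (2026), with no restriction on arrivals or supply. No splitting is needed here.

**Theorem 2 (Sharp bound for simple waitlists).** *In a simple waitlist satisfying Assumption 2,*

$$n^2\,\mathbb E(\widehat\psi-\psi)^2\le2\sum_{i,k}c_{ik}^2\,\frac{1-\theta_{ik}}{\theta_{ik}}\,\mathbb E(Y_i^k)^2\le2V.$$

*For each $\gamma\in(0,1)$ and even $n$, there is an example in which the first inequality is an equality and both sides equal $2(1-\gamma)V$. Along these examples,*

$$n(\widehat\psi-\psi)/\sqrt{\widehat V}\rightsquigarrow\mathcal N\big(0,\,2(1-\gamma)\big).$$

For small $\gamma$, the usual 95% Wald interval has coverage near 83% in these examples. So some correction to iid inference is unavoidable.

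## 5 How should the experiment be planned and reported?

The quantity $A(\theta)/n^2$ is the worst-case iid variance objective for a trial with $K$ arms. No estimator improves on it by more than a constant factor.

**Theorem 3 (Minimax lower bound).** *Let $K\ge2$ and let every $\theta_{ik}\ge n^{-1/2}$. For any estimators $\widetilde\mu_1,\dots,\widetilde\mu_K$, even ones that know all lists and allocations, some waitlist satisfying Assumptions 1 and 2 has*

$$\sum_k\mathbb E(\widetilde\mu_k-\mu_k)^2\ge\frac3{64}\,\frac{A(\theta)}{n^2}.$$

*This holds whether or not the lowest queue is split.*

Let $\Theta$ be any closed set of designs with entries at least $n^{-1/2}$. It might fix the expected queue sizes and require that high-need applicants are likely to get high priority. Choose $\theta\in\Theta$ to minimize $A(\theta)$, split the lowest queue, and use the estimator (1). By Corollary 1 and Theorem 3, for fixed $K$ and $\rho$ the worst-case risk is within a factor $O(\log^3n)$ of the best attainable by any estimator and any design in $\Theta$. With linear constraints this is a convex program, and its objective requires no model of the waitlist.

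For reporting, let $H=\max_{c_{ik}\ne0}|c_{ik}|/\theta_{ik}$. Fix $\alpha\in(0,1)$, and fix $\lambda>0$ before seeing the data.

**Theorem 4 (Finite-sample intervals).** *Each of the following holds with probability at least $1-\alpha$.*

*(a) Under the conditions of Theorem 1, if $\lambda H<1$,*

$$n|\widehat\psi-\psi|\le\frac{\log(4/\alpha)}\lambda+\frac{\lambda\widehat V}{2(1-\lambda H)}+\sqrt{\frac2\alpha}\,L_n\sum_k\sqrt{\Gamma_k}.$$

*(b) Under the conditions of Theorem 2, if $2\lambda H<1$,*

$$n|\widehat\psi-\psi|\le\frac{\log(2/\alpha)}\lambda+\frac{\lambda}{1-2\lambda H}\sum_i(1+\theta_{iQ_i}^2)X_i^2.$$

In large samples with all $\theta_{ik}\le1/2$ and a well-chosen $\lambda$, the 95% interval in (b) is about twice as wide as the Wald interval. The last term in (a) is very conservative at moderate sample sizes unless the $\Gamma_k$ are small.

## 6 Conclusion

Randomized priority supports estimation at nearly the iid rate even when waiting matters, resources differ, and applicants refuse offers or leave. The priority rule itself limits how far a perturbation remains visible, so the analyst does not have to model any of this behavior.

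Two questions remain open. We do not know whether the logarithms in Theorem 1 are necessary, or whether the lowest queue must be split in waitlists that are not simple. Our results also concern the effect of an applicant's own priority. Estimating the total effect of replacing the priority policy is a different problem.

## References

Abdulkadiroğlu, A., Angrist, J., Narita, Y., and Pathak, P. (2017). Research design meets market design. *Econometrica*, 85.

Angrist, J. and Imbens, G. (1995). Two-stage least squares estimation of average causal effects in models with variable treatment intensity. *JASA*, 90.

Charikar, M., Haqi, A., Hastings, J., Huang, Y., and Ramakrishnan, P. (2026). Sublinear metric distortion for matching. arXiv:2611.05777.

Chen, J. (2021). Nonparametric treatment effect identification in school choice. arXiv:2112.03872.

de Chaisemartin, C. and Behaghel, L. (2020). Estimating the effect of treatments allocated by randomized waiting lists. *Econometrica*, 88.

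Diaconis, P. and Fulton, W. (1991). A growth model, a game, an algebra, Lagrange inversion, and characteristic classes. *Rend. Sem. Mat. Univ. Politec. Torino*, 49.

Fan, X., Grama, I., and Liu, Q. (2015). Exponential inequalities for martingales with applications. *Electron. J. Probab.*, 20.

Harris, T. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56.

Jia, N., Johari, R., Si, N., and Zheng, Z. (2026). Experimentation for different scheduling policies on queues. arXiv:2605.29641.

Karp, R., Vazirani, U., and Vazirani, V. (1990). An optimal algorithm for on-line bipartite matching. *STOC*.

Lee, J., Sundberg, J., Welle, P., and Wilder, B. (2026). Learning treatment effects during resource allocation via priority-queue randomization. arXiv:2605.25169.

Li, S., Johari, R., Kuang, X., and Wager, S. (2023). Experimenting under stochastic congestion. arXiv:2302.12093.

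Lindvall, T. and Rogers, L. C. G. (1986). Coupling of multidimensional diffusions by reflection. *Ann. Probab.*, 14.

Lyons, T. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158.

Maxwell, M. and Woodroofe, M. (2000). Central limit theorems for additive functionals of Markov chains. *Ann. Probab.*, 28.

Munro, E. (2025). Causal inference under interference through designed markets. arXiv:2504.07217.

Peligrad, M. and Utev, S. (2005). A new maximal inequality and invariance principle for stationary sequences. *Ann. Probab.*, 33.

Privault, N. (2008). Stochastic analysis of Bernoulli processes. *Probab. Surveys*, 5.

Sävje, F., Aronow, P., and Hudgens, M. (2021). Average treatment effects in the presence of unknown interference. *Ann. Statist.*, 49.

Wilder, B. and Welle, P. (2025). Learning treatment effects while treating those in need. *ACM EC*.

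## A Proofs

We write $\|\cdot\|$ for the $L_2$ norm and $s_{ik}=1-a_{ik}=\theta_{ik}+b_{ik}$. We write $R-o$ for $R\setminus\{o\}$, with $R-\varnothing=R$.

### A.1 Proof of Proposition 1

Number the slots $1,\dots,n$ and put $\xi_j=\mathbf 1\{Q_j=1\}-1/2$. The slots that $i$ would receive in queues 1 and 2 are

$$\frac{i+1}2+\sum_{j<i}\xi_j\qquad\text{and}\qquad\frac{i+1}2+\frac{n-1}2+\sum_{j>i}\xi_j.$$

Compare the instance in which all outcomes are zero with the instance

$$y_{ik}(o)=\mathbf 1\{\sqrt n<o-(i+1)/2\le2\sqrt n\}.$$

In the second instance, Kolmogorov's maximal inequality shows that all $Y_i^1$ vanish with probability at least $3/4$, and that all $Y_i^2$ vanish with probability $1-o(1)$. The two instances therefore produce identical data with probability at least $3/4-o(1)$.

In the first instance $\mathbb E\psi=0$. In the second, the central limit theorem and dominated convergence give

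$$\mathbb E\psi\to\int_0^1\mathbb P(2<\sqrt t\,G\le4)\,dt=:3\kappa>0,$$

where $G$ is standard normal. For large $n$, whenever the data agree, the estimator errs by at least $\kappa$ in one of the instances. One of the two error probabilities is thus at least $3/8-o(1)$. ∎

### A.2 Proof of Lemma 1

We first record the standard deterministic fact.

**Lemma 2.** *Let $R'\subseteq R$ and let $\phi$ be the choice function of a list. If $\phi(R)\ne\phi(R')$, then $\phi(R)\in R\setminus R'$. In all cases $R'-\phi(R')\subseteq R-\phi(R)$, and these two sets differ by at most $|R\setminus R'|$ elements.*

*Proof.* If $\phi(R)\in R'$ or $\phi(R)=\varnothing$, the two choices coincide and the difference is unchanged. Otherwise $R$ loses an element outside $R'$, and $R'$ loses at most one element. ∎

*Proof of Lemma 1.* Put $r_t=\min(h_t,1-h_t)$. We construct both processes on one probability space, with presence indicators $\zeta_t$ and $\zeta_t'$. Let $U_t$ be independent uniform variables on $[0,1]$, and let

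$$I_t=\mathbf 1\{\phi_t(R_{t-1})\ne\phi_t(R_{t-1}')\}.$$

Set $\zeta_t=\mathbf 1\{U_t\le h_t\}$. If $I_t=0$, set $\zeta_t'=\zeta_t$. If $I_t=1$, set $\zeta_t'=\mathbf 1\{U_t>1-h_t\}$. Given the joint past, each indicator is Bernoulli$(h_t)$, so each process has the correct law. When $I_t=1$, the pair $(\zeta_t,\zeta_t')$ equals $(1,0)$ and $(0,1)$ with probability $r_t$ each.

Define the martingale $Z_t=1+\sum_{u\le t}(\zeta_u'-\zeta_u)$. We claim that

$$R_t'\subseteq R_t\qquad\text{and}\qquad|R_t\setminus R_t'|\le Z_t.$$

This holds at $t=0$. The induction step has three cases.

- If $\zeta_t=\zeta_t'$, then $Z$ is unchanged. By Lemma 2 the sets stay nested and their difference does not grow.
- If $(\zeta_t,\zeta_t')=(1,0)$, then $I_t=1$, so the larger set loses an element outside the smaller one. The difference and $Z$ both fall by one.
- If $(\zeta_t,\zeta_t')=(0,1)$, the smaller set loses at most one element and $Z$ rises by one.

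Hence $Z_t$ is an integer in $[0,n+1]$ with mean 1, and $I_t=1$ implies $Z_{t-1}\ge1$.

Let $g(z)=z\log z$, with $g(0)=0$. For $z\ge1$, Jensen's inequality gives

$$g(z+1)+g(z-1)-2g(z)=\int_{-1}^1\frac{1-|x|}{z+x}\,dx\ge\frac1z.$$

Summing the expected increments of $g(Z_t)$, with the convention $0/0=0$, we obtain

$$\sum_tr_t\,\mathbb E\frac{I_t}{Z_{t-1}}\le\mathbb E\,g(Z_N)\le\log(n+1)\,\mathbb EZ_N=\log(n+1).$$

Finally, the coupling inequality and Cauchy–Schwarz give

$$\delta_t^2\le(\mathbb EI_t)^2\le\mathbb E\frac{I_t}{Z_{t-1}}\cdot\mathbb EZ_{t-1}=\mathbb E\frac{I_t}{Z_{t-1}}.\qquad∎$$

### A.3 Proof of Theorem 1

We need one more lemma, a form of the Maxwell–Woodroofe dyadic bound.

**Lemma 3.** *Let $e_1,\dots,e_n$ be square integrable, with $e_i$ measurable with respect to $\mathcal F_i$ in a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_n$. Write $S_J=\sum_{i\in J}e_i$. Suppose that $w_i\ge0$ and that every interval $J=\{p,\dots,q\}$ satisfies $\|\mathbb E(S_J\mid\mathcal F_{p-1})\|^2\le\sum_{i\in J}w_i$. Then*

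$$\Big\|\sum_ie_i\Big\|\le\Big(\sum_i\|e_i\|^2\Big)^{1/2}+\lceil\log_2n\rceil\Big(\sum_iw_i\Big)^{1/2}.$$

*Proof.* Cut $\{1,\dots,n\}$ into consecutive blocks of length $2^r$, the last possibly shorter. Let $v_r$ be the sum of $\|S_J\|^2$ over these blocks, and let $W=\sum_iw_i$. If $J'$ immediately follows $J$, conditioning on $\mathcal F_{\max J}$ gives

$$\mathbb E(S_JS_{J'})\le\|S_J\|\Big(\sum_{i\in J'}w_i\Big)^{1/2}.$$

Merging blocks in pairs and applying Cauchy–Schwarz yields $v_{r+1}\le v_r+2\sqrt{v_rW}$. Thus $\sqrt{v_{r+1}}\le\sqrt{v_r}+\sqrt W$. Iterate $\lceil\log_2n\rceil$ times. ∎

*Proof of Theorem 1.*

**Step 1: a martingale in priority order.** For pairs with $c_{ik}\ne0$, let $\eta_{ik}=\mathbf 1\{Q_i\ge k\}/s_{ik}-1$. Then

$$n(\widehat\psi-\psi)=M+\sum_kN_k, \tag{2}$$

where

$$M=\sum_{k,i}c_{ik}Y_i^k\left(\frac{\mathbf 1\{Q_i=k\}}{\theta_{ik}}-\frac{\mathbf 1\{Q_i\ge k\}}{s_{ik}}\right),\qquad N_k=\sum_ic_{ik}\eta_{ik}Y_i^k.$$

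Reveal the indicators $\mathbf 1\{Q_i=k\}$ one at a time, in lexicographic order of $(k,i)$. Call this the *forward filtration*. Just before step $(k,i)$ we know whether $Q_i\ge k$. On that event we know everyone ahead of position $(k,i)$ and their queues, so we know $Y_i^k$. Also, on that event the conditional probability that $Q_i=k$ is $\theta_{ik}/s_{ik}$.

The terms of $M$ are therefore martingale differences. Since $Y_i^k$ is independent of $Q_i$,

$$\|M\|^2=\sum_{i,k}c_{ik}^2\,\mathbb E(Y_i^k)^2\left(\frac1{\theta_{ik}}-\frac1{s_{ik}}\right)\le V.$$

It remains to prove $\|N_k\|\le L_n\sqrt{\Gamma_k}$.

**Step 2: separating two sources of randomness.** Fix $k$ and drop it from the subscripts. Only applicants in $\mathcal I=\{i:c_i\ne0,\ a_i>0\}$ contribute to $N_k$. For every $i$, put

$$T_i=\min(Q_i,k),\qquad h_i=\theta_i/s_i,\qquad r_i=\min(h_i,1-h_i),\qquad m_i=s_ir_i=\min(\theta_i,b_i),$$

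with $h_i=0$ if $s_i=0$. By hypothesis, $m_i>0$ on $\mathcal I$.

Let $\zeta_i=\mathbf 1\{Q_i=k\}$ if $T_i=k$, and let $\zeta_i$ be a fresh Bernoulli$(h_i)$ variable otherwise. Then $T_1,\dots,T_n,\zeta_1,\dots,\zeta_n$ are independent, and $Q_i=k$ exactly when $T_i=k$ and $\zeta_i=1$. The outcome $Y_i^k$ is a function of $T_{-i}$ and $\zeta_1,\dots,\zeta_{i-1}$.

We will apply Lemma 3 with $e_i=c_i\eta_iY_i^k$ on $\mathcal I$, $e_i=0$ elsewhere, and $\mathcal F_i=\sigma(T,\zeta_1,\dots,\zeta_i)$. Fix an interval $J=\{p,\dots,q\}$. In Steps 3 and 4 we condition on $\zeta_1,\dots,\zeta_{p-1}$; all bounds are uniform in their values. We have

$$\mathbb E(S_J\mid\mathcal F_{p-1})=\sum_{i\in J\cap\mathcal I}c_i\eta_if_i(T),\qquad f_i(T)=\mathbb E(Y_i^k\mid\mathcal F_{p-1}).$$

The function $f_i$ does not depend on $T_i$. Let $T^j$ be $T$ with coordinate $j$ set to $k$, and write $\nabla_jF(T)=F(T^j)-F(T)$.

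**Step 3: the influence of one applicant.** We claim that for every $j\in J$ and every value of $T$ with $T_j<k$,

$$\sum_{i\in J:\,T_i=k}r_i\,\{\nabla_jf_i(T)\}^2\le16\log(n+1). \tag{3}$$

Consider three systems: system A has assignments $T$, system B is A with applicant $j$ deleted, and system C has assignments $T^j$.

Start each system after the higher queues, and the members of queue $k$ who arrived before applicant $p$, have chosen. The set remaining at that point is determined by $T$ and $\zeta_1,\dots,\zeta_{p-1}$. From there the system evolves as in Lemma 1. A study applicant $i\in J$ who is neither deleted nor in a higher queue is present with probability $h_i$. Background members of queue $k$ are present with probability 1.

For $i\in J$ with $T_i=k$, let $f_i^A,f_i^B,f_i^C$ be the expectations of $y_{ik}(\phi_i(R))$ in the three systems. Here $R$ is the set remaining at $i$'s turn, and $\phi_i$ uses $i$'s list for queue $k$. Because $i$ is not in a higher queue, $f_i^A=f_i(T)$ and $f_i^C=f_i(T^j)$.

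Systems A and B have the same sequence of choosers after the starting point. By Lemma 2, their starting sets are nested and differ by at most one resource. Outcomes lie in $[-1,1]$, so a difference of expectations is at most twice the total variation distance. Lemma 1 gives

$$\sum_ir_i(f_i^A-f_i^B)^2\le4\log(n+1).$$

Systems B and C have the same starting set, since $j\ge p$, and they agree until $j$'s turn. So $f_i^B=f_i^C$ for $i<j$. For $i>j$, let $g_i(R)$ be the expected outcome of $i$ given that $R$ remains just after $j$'s turn. If $R_*$ is the random set remaining just before that turn, then

$$f_i^C-f_i^B=h_j\,\mathbb E\{g_i(R_*-\phi_j(R_*))-g_i(R_*)\}.$$

Apply Jensen's inequality, and then Lemma 1 for each value of $R_*$. This gives $\sum_ir_i(f_i^C-f_i^B)^2\le4\log(n+1)$. The triangle inequality proves (3).

For distinct $i,j\in J\cap\mathcal I$, define $d_{ji}\ge0$ by $d_{ji}^2=\mathbb E\{(\nabla_jf_i)^2\mid T_j<k\}$. The variable $\nabla_jf_i$ does not depend on $T_i$, and $\mathbb P(T_i=k)=s_i$. Averaging (3) given $T_j<k$ therefore yields

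$$\sum_{i\in J\cap\mathcal I,\ i\ne j}m_i\,d_{ji}^2\le16\log(n+1). \tag{4}$$

**Step 4: covariances.** All indices in this step lie in $J\cap\mathcal I$. For any function $F$ of $T$, independence gives $\mathbb E(\eta_jF)=\mathbb E\nabla_jF$. Let $i\ne j$. Neither $\eta_i$ nor $f_j$ depends on $T_j$, and $\nabla_jf_i$ does not depend on $T_i$. Using the identity twice,

$$\mathbb E(\eta_if_i\,\eta_jf_j)=\mathbb E(\eta_if_j\,\nabla_jf_i)=\mathbb E(\nabla_if_j\,\nabla_jf_i).$$

The last product vanishes unless both $T_i<k$ and $T_j<k$, an event of probability $a_ia_j$. Given that event, the two factors have second moments $d_{ij}^2$ and $d_{ji}^2$. Hence

$$|\mathbb E(\eta_if_i\,\eta_jf_j)|\le a_ia_j\,d_{ij}d_{ji}.$$

Put $x_{ji}=|c_j|\,a_j\,d_{ji}\sqrt{m_i/m_j}$. By (4),

$$\sum_{i\ne j}|c_ic_j|\,a_ia_j\,d_{ij}d_{ji}=\sum_{i\ne j}x_{ij}x_{ji}\le\sum_{i\ne j}x_{ji}^2\le16\log(n+1)\sum_j\frac{c_j^2a_j^2}{m_j}.$$

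The diagonal terms satisfy $\mathbb E(c_i\eta_if_i)^2\le c_i^2\,\mathbb E\eta_i^2=c_i^2a_i/s_i$.

**Step 5: conclusion.** Averaging over $\zeta_1,\dots,\zeta_{p-1}$, the hypothesis of Lemma 3 holds with

$$w_i=16\log(n+1)\,c_i^2\left(\frac{a_i}{s_i}+\frac{a_i^2}{m_i}\right)$$

on $\mathcal I$ and $w_i=0$ elsewhere. These weights sum to $16\log(n+1)\,\Gamma_k$. Also $\sum_i\|e_i\|^2\le\sum_{i\in\mathcal I}c_i^2a_i/s_i\le\Gamma_k$. Lemma 3 gives $\|N_k\|\le L_n\sqrt{\Gamma_k}$, and (2) proves the first claim.

For the second claim, $s_{ik}\ge2\min(\theta_{ik},b_{ik})$ implies

$$\Gamma_k\le\frac32\sum_i\frac{c_{ik}^2}{\min(\theta_{ik},b_{ik})}. \tag{5}$$

For $k<K$ we have $b_{ik}\ge\theta_{iK}\ge\gamma$. Thus $V\le n/\gamma$ and $\Gamma_k\le3n/(2\gamma)$. ∎

### A.4 Proof of Corollary 1

Let $A_k=\sum_i1/\theta_{ik}$. Merging all queues below a given one changes neither its estimand nor its estimator. So Theorem 1 applies to each queue and each sub-queue separately. For $k<K$, inequality (5) gives

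$$n\|\widehat\mu_k-\mu_k\|\le\sqrt{A_k}+L_n\sqrt{\tfrac32(A_k+A_K)}.$$

Let $\mu_{K,r}$ and $\widehat\mu_{K,r}$ refer to sub-queue $r$. By definition,

$$\widehat\mu_K-\mu_K=\sum_{r\ge0}(1-\rho)\rho^r\,(\widehat\mu_{K,r}-\mu_{K,r}).$$

Applicant $i$ is in sub-queue $r$ with probability $\theta_{iK}(1-\rho)\rho^r$ and below it with probability $\theta_{iK}\rho^{r+1}$. The second probability is no larger than the first, because $\rho\le1/2$. Theorem 1 and (5) give $n\|\widehat\mu_{K,r}-\mu_{K,r}\|\le3L_n\sqrt{A_K/\rho^{r+1}}$. Therefore

$$n\|\widehat\mu_K-\mu_K\|\le3L_n\sqrt{A_K/\rho}\ \sum_{r\ge0}(1-\rho)\rho^{r/2}\le6L_n\sqrt{A_K/\rho}.$$

Square these bounds and sum over $k$. ∎

### A.5 Proof of Theorem 2

In a simple waitlist, the set left after a group of applicants has chosen does not depend on their order. It suffices to check this for two consecutive choosers. If their first available choices differ, each gets their own choice in either order. If both want $o\ne\varnothing$, then in either order they remove $o$ and the next available resource after $o$, if there is one. If neither has an available choice, nothing is removed.

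Thus $Y_i^k$ is determined by the *set* of other applicants ahead of position $(k,i)$. Equivalently, it is determined by the set of other applicants behind that position. Define

$$M^+=\sum_{k,i}c_{ik}Y_i^k\left(\frac{1-a_{ik}}{\theta_{ik}}\mathbf 1\{Q_i=k\}-\mathbf 1\{Q_i\ge k\}\right),$$

$$M^-=\sum_{k,i}c_{ik}Y_i^k\left(\frac{1-b_{ik}}{\theta_{ik}}\mathbf 1\{Q_i=k\}-\mathbf 1\{Q_i\le k\}\right).$$

The terms of $M^+$ are martingale differences in the forward filtration, as in Step 1 above.

For $M^-$, reveal the same indicators in reverse order. Just before step $(k,i)$ we know who is behind that position, hence $Y_i^k$, and we know whether $Q_i\le k$. On that event, $Q_i=k$ has conditional probability $\theta_{ik}/(1-b_{ik})$. So the terms of $M^-$ are martingale differences in the reverse filtration.

Since $(1-a_{ik})+(1-b_{ik})=1+\theta_{ik}$ and $\mathbf 1\{Q_i\ge k\}+\mathbf 1\{Q_i\le k\}=1+\mathbf 1\{Q_i=k\}$, we have the exact identity

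$$n(\widehat\psi-\psi)=M^++M^-. \tag{6}$$

Orthogonality within each martingale gives

$$\|M^+\|^2+\|M^-\|^2=\sum_{i,k}c_{ik}^2\,\mathbb E(Y_i^k)^2\,\frac{(1-a_{ik})b_{ik}+(1-b_{ik})a_{ik}}{\theta_{ik}}.$$

The numerator is at most $a_{ik}+b_{ik}=1-\theta_{ik}$. The upper bound follows from $(x+y)^2\le2x^2+2y^2$.

For sharpness, take $K=3$ and $\psi=\mu_2$. Applicants arrive in pairs, and two slots are released after each pair and before the next. Both members enter queue 2 with probability $\gamma$. Otherwise the earlier member enters queue 3 and the later member enters queue 1.

Label the members of a pair 1 and 2, and put $\xi_j=\mathbf 1\{Q_j=2\}-\gamma$. If placed in queue 2, member 1 gets the first slot exactly when $Q_2=2$. If placed in queue 2, member 2 gets the second slot exactly when $Q_1=2$. We can therefore choose outcomes that depend only on the slot and satisfy $Y_1^2=\xi_2$ and $Y_2^2=\xi_1$, where superscripts denote the queue.

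The pair contributes $2\xi_1\xi_2/\gamma$ to $n(\widehat\psi-\psi)$. This has mean zero and variance $4(1-\gamma)^2$, while the pair's contribution to $V$ is $2(1-\gamma)$. The pairs are iid, which gives the stated equality. The central limit theorem and the law of large numbers for $\widehat V$ give the limit distribution. ∎

### A.6 Proof of Theorem 3

Give applicant $i$ the list $o_{i1},\dots,o_{iK}$ of resources wanted by no other study applicant. For each $i$ and each $k<K$, add a background applicant at the end of queue $k$ who accepts only $o_{ik}$. Then $i$ receives $o_{ik}$ in queue $k$, whatever the other assignments are and whether or not the lowest queue is split.

Let $A_k=\sum_i1/\theta_{ik}\ge n$ and $\epsilon_{ik}=1/(2\theta_{ik}\sqrt{A_k})\le1/2$. Draw independent uniform signs $\sigma_1,\dots,\sigma_K$. Given these, draw the outcomes $y_{ik}(o_{ik})\in\{-1,1\}$ independently with means $\sigma_k\epsilon_{ik}$. It suffices to bound the Bayes risk under this prior.

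Writing $\mathcal D$ for the data, the law of total variance gives

$$\operatorname{Var}(n\mu_k\mid\mathcal D)\ge\Big(\sum_{i:\,Q_i\ne k}\epsilon_{ik}\Big)^2\operatorname{Var}(\sigma_k\mid\mathcal D).$$

Given $Q$, let $p_\pm$ be the probability mass functions of the observed queue-$k$ outcomes under $\sigma_k=\pm1$. By Cauchy–Schwarz,

$$\mathbb E\{\operatorname{Var}(\sigma_k\mid\mathcal D)\mid Q\}=\sum\frac{2p_+p_-}{p_++p_-}\ge\Big(\sum\sqrt{p_+p_-}\Big)^2=\prod_{i:\,Q_i=k}(1-\epsilon_{ik}^2).$$

This product and the squared sum above are both nondecreasing in the independent indicators $\mathbf 1\{Q_i\ne k\}$. Such functions are nonnegatively correlated (Harris, 1960). Using Jensen's inequality and $\sum_i\theta_{ik}\epsilon_{ik}^2=1/4$,

$$\mathbb E\operatorname{Var}(n\mu_k\mid\mathcal D)\ge\Big(\sum_i(1-\theta_{ik})\epsilon_{ik}\Big)^2\prod_i(1-\theta_{ik}\epsilon_{ik}^2)\ge\frac3{16}\,\frac{(A_k-n)^2}{A_k}.$$

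Write $A=A(\theta)$. By Cauchy–Schwarz, $\sum_k(A_k-n)^2/A_k\ge(A-nK)^2/A$. Since $A\ge nK^2$ and $K\ge2$, this is at least $A/4$. ∎

### A.7 Proof of Theorem 4

We use a standard exponential bound (see Fan et al., 2015). Let $D_t$ be a finite adapted sequence with $|D_t|\le H$, and let $S=\sum_t\{D_t-\mathbb E(D_t\mid\text{past})\}$. For $|\nu|H<1$,

$$\mathbb E\exp\left\{\nu S-\frac{\nu^2\sum_tD_t^2}{2(1-|\nu|H)}\right\}\le1. \tag{7}$$

To see this, note that the running product of $(1+\nu D_t)\exp\{-\nu\,\mathbb E(D_t\mid\text{past})\}$ is a nonnegative supermartingale. Then use $\log(1+x)\ge x-x^2/\{2(1-|x|)\}$ for $|x|<1$.

(a) The martingale $M$ in (2) has this form, with $D_{ki}=X_i\mathbf 1\{Q_i=k\}$ and $\sum D_{ki}^2=\widehat V$. Apply (7) with $\nu=\pm\lambda$ and Markov's inequality. With probability at least $1-\alpha/2$, $|M|$ is at most the sum of the first two terms in the claimed bound. By the bound on $\|N_k\|$ and Chebyshev's inequality, $|\sum_kN_k|$ is at most the third term with probability at least $1-\alpha/2$.

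(b) The martingales in (6) also have this form, with

$$D_{ki}^+=(1-a_{ik})X_i\mathbf 1\{Q_i=k\},\qquad D_{ki}^-=(1-b_{ik})X_i\mathbf 1\{Q_i=k\}.$$

The two coefficients are at most 1 and sum to $1+\theta_{ik}$, so their squares sum to at most $1+\theta_{ik}^2$. Apply (7) to each martingale with $\nu=\pm2\lambda$ and combine the results by Cauchy–Schwarz:

$$\mathbb E\exp\left\{\pm\lambda n(\widehat\psi-\psi)-\frac{\lambda^2}{1-2\lambda H}\sum_i(1+\theta_{iQ_i}^2)X_i^2\right\}\le1.$$

Markov's inequality for each sign completes the proof. ∎
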